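\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Aut}{\mathcal{A}}
\newcommand{\curr}{\mathit{curr}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\start}{\mathsf{start}}
\newcommand{\eow}{{\dashv}}

\title{Robustness of Register Automata by Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A deterministic register automaton (DRA) is robust at a data sequence if no
cheap perturbation of the sequence changes its verdict. Hong, Jiang, Lin,
Markgraf, Parsert, and Tan showed that, over the ordered rationals, robustness
can be decided and a witness of its failure constructed in polynomial time.
Their theorem assumes a fixed number of registers and a perturbation cost
computed by a fixed register automaton with non-negative affine increments. We
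give a simpler, self-contained proof of this theorem. We leave the runs of both
automata as they are, and charge each letter as if it were the nearest constant
of the instance. A short averaging argument shows that this does not change the
infimum cost. The rounded cost depends only on order types, so Dijkstra's
algorithm minimises it, and an explicit formula turns the resulting run into a
witness. The proof needs no bounding box, polytopes, or infinitesimals.
\end{abstract}

\section{Introduction}\label{sec:intro}

Register automata~\cite{KF94} read sequences over an infinite domain and keep
finitely many of the letters for later comparison. Over the ordered rationals
they can recognise trends in numeric data, such as a series of rising peaks.
Hong et al.~\cite{Hong} use deterministic register automata (DRAs) as
surrogates for neural sequence classifiers, and ask how far an accepted
sequence is from being rejected. They measure distance with a two-head
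\emph{register automaton with accumulator} (RAA), a model that covers edit
distance and dynamic time warping. Their main theorem states that, for a fixed
number of registers and a fixed RAA with non-negative increments, one can decide
in polynomial time whether some rejected sequence lies at distance less than a
given $\delta$, and find one if it does.

The problem is infinite in two ways: a perturbed sequence may have any length,
and its letters may be any rationals. Without costs, the standard remedy is to
remember only how the stored values compare with one another and with the
constants. This \emph{order type} determines which guards hold, but not the
value of an affine increment. The proof in~\cite{Hong} closes the gap with
polyhedral geometry. It first confines the letters to a box that depends on
$\delta$. It then assigns a polytope to each transition sequence, passes to its
closure, and shows that the vertices have constants as coordinates. Since such a
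vertex may violate strict guards, the search graph carries tags describing
infinitesimal displacements, which must finally be realised by rationals.

Our approach is to round the letters \emph{only when computing the cost}. The
guards continue to see the actual letters. Every run we consider is therefore a
real run, and strict guards never have to be relaxed or restored. A single lemma
shows that the true and the rounded cost have the same infimum. The nearest
constant to a letter is determined by comparing the letter with the midpoints
between consecutive constants. Once these midpoints are treated as additional
constants, the standard remedy applies unchanged.

\paragraph{Contributions}
The theorem is due to Hong et al., and we claim no better complexity bound. Our
contribution is its proof, which has two parts.
\begin{itemize}
\item \textbf{A rounding lemma.} For non-negative affine increments, charging
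letters at the nearest constant preserves the infimum cost
(Lemma~\ref{lem:round}). This replaces the bounding, closure, vertex, and tag
arguments of~\cite{Hong}.
\item \textbf{A direct search.} For a fixed number of registers, Dijkstra's
algorithm on concrete runs, with one run expanded per order type, minimises the
rounded cost in polynomial time. It simulates the two automata as given, without
constructing a complement automaton. The witness is a convex combination of the
word it finds and the rounding of that word.
\end{itemize}

\noindent\textbf{Organisation.} Sec.~\ref{sec:example} shows the argument on a
sequence with two letters, and Sec.~\ref{sec:prelim} recalls the model.
Sec.~\ref{sec:robust} states and proves the theorem. Sec.~\ref{sec:related}
discusses the earlier work on which the proof draws.

\section{Motivating Example}\label{sec:example}

Let $\Aut$ be a one-register DRA that rejects exactly the strictly increasing
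sequences. Take $v=(1,0)$ and the Manhattan distance, so that the constants are
$0$ and $1$. A rejected sequence at finite distance from $v$ is a pair
$w_1<w_2$, and its distance is $|1-w_1|+|w_2|>1$. The infimum is $1$ and is not
attained. Trying only constants as letters would give the wrong answer, since
the one such pair, $(0,1)$, has distance $2$.

\paragraph{Choosing a threshold.}
The run on $w=(\frac14,\frac34)$ is charged $(1-w_1)+w_2=\frac32$. Suppose we
evaluate this expression after rounding the letters in $[0,\theta]$ down to $0$
and the others up to $1$. The result is $2$ for $\frac14\le\theta<\frac34$, and
$1$ for all other $\theta\in(0,1)$. The mean over $\theta$ is exactly the true
cost $\frac32$, so some threshold is at least as good; here $\theta=\frac78$
will do. The automata only compare values, so we may distort the interval
$[0,1]$ until this threshold sits at $\frac12$. Then $w$ becomes
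$(\frac17,\frac37)$, which is still rejected and costs $1$ under ordinary
rounding.

\paragraph{Recovering a witness.}
Now shrink the distance from each letter to its nearest constant by a factor
$\epsilon\in(0,1]$. This preserves the order of the letters and gives the
rejected sequence $(\frac{\epsilon}{7},\frac{3\epsilon}{7})$. Its true cost
$1+\frac{2\epsilon}{7}$ tends to the rounded cost as $\epsilon\to0$.

\section{Preliminaries}\label{sec:prelim}

We work in the model of~\cite{Hong}. The set of non-empty finite sequences of
rationals is $\Q^+$, and rationals are written as fractions in binary.

\smallskip\noindent\textbf{Register automata.}
A \emph{$k$-DRA} $\Aut=(Q,\Delta,q_0,F)$ has finitely many states and
transitions, and $k$ registers that start at $0$. Each transition reads a letter
and carries a guard and an assignment. The \emph{guard} is a conjunction of
comparisons ($<,\le,=,\ne,\ge,>$) among the registers, the current letter, and
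rational constants. The \emph{assignment} simultaneously overwrites each
register with a register value, the current letter, or a constant. At most one
transition is enabled at any time. If none is, we regard $\Aut$ as moving to a
state $\bot\notin F$, where it ignores the remaining input. The language
$L(\Aut)\subseteq\Q^+$ consists of the sequences that lead from $q_0$ into $F$.

\smallskip\noindent\textbf{Register automata with accumulators.}
An \emph{$\ell$-RAA} $\Aut_D=(P,\Delta_D,p_0,F_D)$ is non-deterministic, has
$\ell$ registers that start at $0$, and scans a pair $(v,w)\in\Q^+\times\Q^+$
with one head on each sequence. Its guards and assignments are as above, and may
use the letters $\curr_1,\curr_2$ under the heads. Each transition advances one
or both heads and pays an \emph{increment} $a_1\curr_1+a_2\curr_2+b_0$ with
rational coefficients. The increment must be non-negative whenever the guard
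holds. A head that has passed its last letter is \emph{exhausted}; a transition
that advances such a head or uses its letter cannot fire. We write $D(v,w)$ for
the least total increment of a computation that starts in $p_0$ and ends in
$F_D$ with both heads exhausted, and put $D(v,w)=\infty$ if there is none.

\smallskip\noindent\textbf{Robustness.}
Let $v\in L(\Aut)$, and let $\delta>0$ be rational. A \emph{witness} is a
sequence $w\in\Q^+\setminus L(\Aut)$ with $D(v,w)<\delta$, and $\Aut$ is
\emph{$\delta$-robust at $v$} if there is no witness. Equivalently, $\delta$ is
at most the \emph{robustness radius}
\[
d=\inf\{D(v,w): w\in\Q^+\setminus L(\Aut)\},\qquad \inf\emptyset=\infty .
\]

\section{Verifying Robustness by Rounding}\label{sec:robust}

We prove Theorem~1 of~\cite{Hong} in the following form, in which the RAA may be
part of the input.

\begin{theorem}\label{thm:main}
Fix $k$ and $\ell$. Given a $k$-DRA $\Aut$, an $\ell$-RAA $\Aut_D$ with
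non-negative increments, and $v\in L(\Aut)$, the robustness radius
$d\in\Q\cup\{\infty\}$ can be computed in polynomial time. If $d<\infty$ and a
rational $\eta>0$ is also given, a sequence $w\notin L(\Aut)$ with
$D(v,w)<d+\eta$ can be constructed in polynomial time. In particular,
$\delta$-robustness is decidable in polynomial time, and when it fails a witness
can be constructed in polynomial time.
\end{theorem}

Throughout, $C$ is the set containing $0$, the letters of $v$, and the constants
in the guards and assignments of both automata. For a fixed RAA, the graph we
search has $O(|v||Q||C|^{k+\ell+1})$ vertices and $O(|v||Q||C|^{k+\ell+2})$
edges. These are the exponents obtained in~\cite{Hong}, where the registers of
the two automata are counted together.

We first run the two automata side by side. We then show that rounding preserves
the infimum cost, and finally minimise the rounded cost over order types.

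\subsection{Joint Runs}

A \emph{configuration} $(p,q,i,\mu,\nu,z)$ consists of states $p\in P$ and
$q\in Q\cup\{\bot\}$, the position $i\le|v|+1$ of the first head, the register
contents $\mu\in\Q^\ell$ of $\Aut_D$ and $\nu\in\Q^k$ of $\Aut$, and the letter
$z\in\Q\cup\{\eow\}$ under the second head. Here $z=\eow$ means that this head
is exhausted. The \emph{values} of the configuration are the rationals in
$\mu,\nu,z$. One further configuration, $\start$, has no values. There are two
kinds of \emph{steps}.
\begin{itemize}
\item From $\start$, guess any $x\in\Q$ and move to
$(p_0,q_0,1,\mathbf0,\mathbf0,x)$ at cost $0$.
\item From $(p,q,i,\mu,\nu,z)$, fire an enabled transition of $\Aut_D$ with
$\curr_1=v_i$ and $\curr_2=z$, updating $p,i,\mu$ and paying its increment. If
it advances the second head, let $\Aut$ read $z$, updating $q,\nu$, and replace
$z$ by any guess $x\in\Q\cup\{\eow\}$.
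\end{itemize}
A \emph{run} $r$ is a finite sequence of consecutive steps from $\start$. Its
\emph{word} lists its rational guesses, and $\cost(r)$ is the sum of the costs
of its steps. A configuration is \emph{accepting} if $p\in F_D$, $q\notin F$,
$i=|v|+1$, and $z=\eow$. A run is accepting if its last configuration is.
Accepting runs with word $w$ exist only for $w\in\Q^+\setminus L(\Aut)$, and for
such $w$ they are just the accepting computations of $\Aut_D$ on $(v,w)$. Hence
\begin{equation}\label{eq:radius}
d=\inf\{\cost(r): r\text{ is an accepting run}\}.
\end{equation}

The cost of a step has the form $az+b$, where $a$ and $b$ depend only on the
transition and on $i$. For $f\colon\Q\to\Q$, its \emph{$f$-cost} is $af(z)+b$.
(From $\start$, or when $z=\eow$, the first term is absent in both expressions.)
Let $\cost_f(r)$ be the total $f$-cost of $r$. Then $\cost=\cost_{\id}$, and
$\cost_f(r)$ is an affine function of $f$.

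A \emph{deformation} is a strictly increasing map $h\colon\Q\to\Q$ that fixes
every element of $C$. We apply it to a step or a run by applying it to all
values and all rational guesses.

\begin{lemma}[Deforming runs]\label{lem:deform}
A deformation $h$ maps steps to steps, runs to runs, and accepting runs to
accepting runs. Every step has non-negative $h$-cost, and
$\cost_f(h(r))=\cost_{f\circ h}(r)$ for all $f$ and $r$.
\end{lemma}
\begin{proof}
Guards compare values and elements of $C$, and $h$ preserves the outcome of each
such comparison. So the same transitions of both automata are enabled before and
after applying $h$. Assignments copy values or elements of $C$, so they commute
with $h$, and acceptance does not depend on the values. The image of a step has
the same $a$ and $b$, with $h(z)$ in place of $z$. This gives the formula, and
shows that the $h$-cost of a step is the cost of its image, which is
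non-negative. \qed
\end{proof}

\subsection{Rounding the Cost}

Let $\rho(x)$ be the element of $C$ nearest to $x$, with ties broken downwards.
We call the $\rho$-cost of a step or a run its \emph{rounded cost}.

\begin{lemma}[Rounding preserves the infimum]\label{lem:round}
Let $r$ be a run.
\begin{enumerate}
\item[\textup{(a)}] For rational $\epsilon\in(0,1]$, the map
$h_\epsilon=(1-\epsilon)\rho+\epsilon\,\id$ is a deformation, and
$\cost(h_\epsilon(r))=(1-\epsilon)\cost_\rho(r)+\epsilon\cost(r)$.
\item[\textup{(b)}] Some deformation $g$ satisfies
$\cost_\rho(g(r))\le\cost(r)$.
\end{enumerate}
Consequently, every step has non-negative rounded cost, and
\begin{equation}\label{eq:rounded}
d=\inf\{\cost_\rho(r): r\text{ is an accepting run}\}.
\end{equation}
\end{lemma}
\begin{proof}
(a) Since $\rho$ is non-decreasing and fixes $C$, the map $h_\epsilon$ is
strictly increasing and fixes $C$. The formula follows from
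Lemma~\ref{lem:deform} and affinity.

(b) Let $I=[\min C,\max C]$, and let $\kappa(x)$ be the point of $I$ nearest to
$x$. For every rational $s>0$, the map $\kappa+s(\id-\kappa)$ is a deformation:
it is the identity on $I$ and has slope $s$ outside. By Lemma~\ref{lem:deform},
\[
\cost_\kappa(r)+s\bigl(\cost(r)-\cost_\kappa(r)\bigr)\ge0 .
\]
Letting $s\to\infty$ gives $\cost_\kappa(r)\le\cost(r)$.

For $\theta\in(0,1)$, define the rounding $\rho_\theta$ as follows. Outside $I$,
and on $C$, it agrees with $\kappa$. If $x=c+t(c'-c)$, where $c<c'$ are
consecutive in $C$ and $0<t<1$, then $\rho_\theta(x)$ is $c$ when $t\le\theta$
and $c'$ otherwise. Thus $\rho=\rho_{1/2}$, and
$\int_0^1\rho_\theta(x)\,\mathrm d\theta=\kappa(x)$ for every $x$. By affinity,
\[
\int_0^1\cost_{\rho_\theta}(r)\,\mathrm d\theta=\cost_\kappa(r)\le\cost(r).
\]
The integrand is a step function with finitely many pieces, so
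$\cost_{\rho_\theta}(r)\le\cost(r)$ for some rational $\theta$. Let $g$ be the
deformation that is the identity outside $I$, sends each threshold
$c+\theta(c'-c)$ to the midpoint $(c+c')/2$, and is linear between each
threshold and its two neighbouring constants. Then $\rho\circ g=\rho_\theta$, so
$\cost_\rho(g(r))=\cost_{\rho_\theta}(r)\le\cost(r)$.

For the consequences, the rounded cost of a step is the limit of its
non-negative $h_\epsilon$-costs as $\epsilon\to0$. By~\eqref{eq:radius}, the
same limit in~(a) gives ``$\le$'' in~\eqref{eq:rounded}, and (b) gives
``$\ge$''. \qed
\end{proof}

\subsection{Searching Order Types}

Let $C'$ consist of $C$ and the midpoints of consecutive elements of $C$. For a
configuration $\gamma$, let $Y(\gamma)$ consist of $C'$ and the values of
$\gamma$. Configurations $\gamma$ and $\gamma'$ have the same \emph{type} if
some order isomorphism $Y(\gamma)\to Y(\gamma')$ that fixes $C'$ turns $\gamma$
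into $\gamma'$ when applied to its values. In particular, they agree on $p,q,i$
and on whether $z=\eow$, so acceptance depends only on the type.

The \emph{candidates} at $\gamma$ are $\eow$, the elements of $Y(\gamma)$, the
midpoints of consecutive elements of $Y(\gamma)$, and the numbers
$\min Y(\gamma)-1$ and $\max Y(\gamma)+1$. They include one rational in every
possible position relative to $Y(\gamma)$.

\begin{lemma}[One configuration per type suffices]\label{lem:types}
Let $\gamma$ and $\gamma'$ have the same type. For every step from $\gamma$
there is a step from $\gamma'$ with the same rounded cost and a target of the
same type, whose guess, if it makes one, is a candidate at $\gamma'$.
\end{lemma}
\begin{proof}
Let $\pi\colon Y(\gamma)\to Y(\gamma')$ be the isomorphism. Guards compare only
elements of $Y(\gamma)$, so both automata can make the same moves from $\gamma'$
as from $\gamma$. The rounded costs agree, because $\rho(z)$ is determined by
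how $z$ compares with $C'$. If the step guesses $\eow$, do the same. If it
guesses $x\in\Q$, guess a candidate $x'$ for which $\pi$, extended by
$x\mapsto x'$, is still an order isomorphism. Since assignments only copy, this
isomorphism turns the one target into the other. \qed
\end{proof}

Let $G$ be the graph whose vertices are the types, and in which each step gives
an edge from the type of its source to the type of its target, weighted by its
rounded cost. Algorithm~\ref{alg:search} searches $G$ using concrete runs.

\begin{algorithm}[t]
\caption{An accepting run of least rounded cost}\label{alg:search}
\begin{algorithmic}[1]
\State $R\gets\{\text{the empty run}\}$; $\mathit{Done}\gets\emptyset$
\While{$R\ne\emptyset$}
  \State remove from $R$ a run $r$ of least rounded cost; $\gamma\gets$ its last configuration
  \State \textbf{if} $\gamma$ is accepting \textbf{then return} $r$
  \If{the type of $\gamma$ is not in $\mathit{Done}$}
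    \State add the type of $\gamma$ to $\mathit{Done}$
    \State add to $R$ all one-step extensions of $r$ whose guess, if any, is a candidate at $\gamma$\label{line:extend}
  \EndIf
\EndWhile
\State \Return ``no accepting run''
\end{algorithmic}
\end{algorithm}

\begin{proof}[of Theorem~\ref{thm:main}]
\emph{The radius.} By Lemma~\ref{lem:types}, the extensions in
line~\ref{line:extend} realise exactly the edges of $G$ that leave the type of
$\gamma$. By Lemma~\ref{lem:round}, all weights are non-negative. Thus
Algorithm~\ref{alg:search} is Dijkstra's algorithm~\cite{Dijkstra} on $G$, with
each queued path represented by a run. It returns a run $r$ that follows a
shortest path from $\start$ to an accepting type, or reports that no such path
exists. Every accepting run follows a path from $\start$ to an accepting type,
of weight equal to its rounded cost. By~\eqref{eq:rounded}, we have
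$d=\cost_\rho(r)$ in the first case and $d=\infty$ in the second.

\smallskip\noindent\emph{The witness.} Suppose that $r$ is returned, and let
$T=\cost(r)$. Then $T\ge d$ by~\eqref{eq:radius}. Put
$\epsilon=\eta/(\eta+T-d)\in(0,1]$, and let $w$ be the word of the accepting run
$h_\epsilon(r)$. Then $w\notin L(\Aut)$, and Lemma~\ref{lem:round}(a) gives
\[
D(v,w)\le d+\epsilon(T-d)<d+\eta .
\]
Robustness fails exactly when $d<\delta$, and then $\eta=\delta-d$ yields a
witness.

\smallskip\noindent\emph{Running time.} Let $K=k+\ell+1$. The set $C'$ divides
$\Q$ into $4|C|-1$ cells, each a point or an open interval. A type other than
that of $\start$ is determined by $p,q,i$ and, for each of the $K$ entries of
$\mu,\nu,z$, by its cell (or $\eow$) and its rank among the values. So the
number of types is at most
\[
N=1+|P|\,(|Q|+1)\,(|v|+1)\,(4K|C|)^K ,
\]
which is polynomial for fixed $k$ and $\ell$. Each type is expanded at most once
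and contributes $O(|\Delta_D||C|)$ extensions. A run in $R$ has at most $N$
steps, since its proper prefixes were expanded at distinct types. Let $M$ be the
least common denominator of $C'$. By the choice of candidates, the values after
$j$ steps are integer multiples of $1/(2^jM)$ and have absolute value at most
$j+\max_{c\in C}|c|$. Hence all values and costs, as well as $\epsilon$ and $w$,
have polynomial bit length. \qed
\end{proof}

If $v\notin L(\Aut)$, the same proof finds a nearby accepted sequence: replace
$q\notin F$ by $q\in F$ in the definition of an accepting configuration.

\section{Related Work and Conclusion}\label{sec:related}

The closest work is that of Hong et al.~\cite{Hong}, to whom we owe the model,
the theorem, and the plan of reducing to shortest paths. Our graph holds much
the same information as theirs. The nearest constant plays the role of their
base value, and the order of the letters around it plays the role of their tag.
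The difference is that our vertices are ordinary order types of actual
configurations, and that Lemma~\ref{lem:round} alone justifies the weights.

Searching a product graph for the cheapest correction of a word goes back at
least to Wagner~\cite{Wagner}. Finite quotients like that of
Lemma~\ref{lem:types} are standard for timed automata~\cite{AD94} and for
automata over ordered data~\cite{BKL14}. Seki, Yoshimura, and
Takata~\cite{SYT21} reduce optimal runs of weighted register automata to
shortest paths when guards and weights are determined by register types. Our
search is an instance of that idea. Affine increments do not meet their
assumption, whereas rounded increments do. For weighted timed automata, the
corner-point abstraction~\cite{BBL08} and the weighted discrete
graph~\cite{BBBR07} likewise evaluate costs at the corners of regions.

Rounding all values at a common threshold appears in the digitisation of
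Henzinger, Manna, and Pnueli~\cite{HMP92}. Averaging over the threshold is a
known technique in randomised rounding~\cite{BTV99}, and underlies the
decomposition of points of an order polytope into vertices~\cite{Stanley}. What
we add is the use of deformations to move the threshold to the midpoint, so that
one fixed rounding serves all runs and is applied to the cost alone.

In summary, the robustness theorem follows from one averaging argument and a
textbook search. As in~\cite{Hong}, the running time is exponential in the total
number of registers. The argument relies on guards that only compare,
assignments that only copy, and non-negative affine increments. It does not
extend as it stands to guards with linear arithmetic, which deformations do not
preserve.

\end{document}
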